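# A Short Proof That Trajectory Data Suffices for Offline RL with $q^\pi$-Realizability and Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tkachuk, Weisz and Szepesvári (2024) proved that an $\epsilon$-optimal policy of an $H$-horizon Markov decision process can be learned from $\tilde O(C^4H^7d^4/\epsilon^2)$ logged trajectories. They assume that the action values of all policies are approximately linear in $d$ known features and that the data has concentrability coefficient $C$. We give an elementary proof of their theorem. Our learner discards the candidate action-value functions that the data shows to be too small, and acts greedily on the smallest survivor. The analysis uses Hoeffding's inequality, a telescoping sum, and an auxiliary policy whose value stays as close to the candidate as its own action values allow. It needs no regression, confidence ellipsoids, optimal designs or linear MDPs. The proof lowers $d^4$ to $d$ and tolerates more misspecification. Linearity serves only to count the candidates, so the theorem extends to arbitrary finite function classes. The learner is not computationally efficient.

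## 1 Introduction

In offline reinforcement learning (RL), a learner must find a good policy for a Markov decision process (MDP) from data that it did not collect. For a guarantee independent of the number of states, one usually makes two assumptions. *Concentrability* says that no policy visits a state-action pair much more often than the data does. *Linear $q^\pi$-realizability* says that the action values of every policy are linear in known features.

These assumptions are insufficient for general offline data (Foster et al., 2022). Tkachuk et al. (2024) showed that they suffice when the data consists of whole trajectories. Their proof approximates the environment by a linear MDP, searches over the possible approximations, and controls nested confidence sets for each one. Zheng (2026) found a more direct argument, which still relies on linear geometry to bound the regression error at every state-action pair. This suggests a question:

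> *Does the theorem need linear structure or pointwise confidence bounds at all?*

We show that it needs neither. It is enough to test whether a candidate underestimates certain returns on average, using one other candidate to define each test. The proof consists of three short lemmas and the calculation in Section 5. The only results imported, beyond basic facts about MDPs, are Hoeffding's inequality and the covering number of a ball.

| Work | Misspecification $\eta$ | Trajectories | Polynomial-time learner given |
|---|---|---|---|
| Tkachuk et al. (2024) | $\epsilon^2/(C^2H^5d^2)$ | $C^4H^7d^4/\epsilon^2$ | no |
| Tkachuk et al. (2025) | $0$ | $C^3H^7d^3/\epsilon^2$ | no |
| Zheng (2026), main theorem | $0$ | $CH^7d^2/\epsilon^2$ | yes |
| Zheng (2026), variant | $\epsilon/(H\sqrt{Cd})$ | $CH^3d(B^2+H^2d)/\epsilon^2$ | yes |
| **This work** | $\epsilon/(C^2H^3)$ | $C^4H^7d/\epsilon^2$ | no |

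*Table 1: Guarantees up to constants and logarithms. Here $B=L_1L_2$ is the product of the norm bounds in Assumption 1. The rate in the third row is computed from that paper's parameter choices.*

## 2 Related Works

**Lower bounds:** Foster et al. (2022) rule out efficient learning from individual transitions with a general sampling distribution, even under concentrability and realizability of all policies. Trajectories do not remove the difficulty when only one policy is realizable. See Jia et al. (2024) for policy evaluation and Liu et al. (2026) for policy optimization.

**Upper bounds:** Tkachuk et al. (2024) build on the discovery of Weisz et al. (2023) that skipping the states where actions matter little leaves an approximately linear MDP. Tkachuk et al. (2025) sharpen that analysis and extend it to policy evaluation.

The closest work to ours is Zheng (2026), which gives a polynomial-time learner. Its statistical analysis uses a fresh block of data for each stage, a fast-rate regression bound, a uniform comparison of empirical and population errors, confidence ellipsoids and an elliptical potential argument. Its main theorem assumes exact realizability, and its misspecified variant depends polynomially on the norm bounds. The theorem proved here allows misspecification and depends on these bounds logarithmically, as the original does.

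**Borrowed ideas:** Stopped returns, and the use of mixtures of good and bad actions to realize a prescribed value, come from Weisz et al. (2023) and Tkachuk et al. (2024). Zheng (2026, Section 4) uses such mixtures to build, backward in time, a single *witness* policy that attains a pessimistic estimate exactly at the states it does not skip. Confidence bounds ensure there that the estimate is attainable. Our Lemma 2 is a variant of this construction, which aims at an arbitrary function and settles for the nearest attainable value. Our contribution is to show that this inexact witness, paired with the one-sided test of Lemma 3, makes confidence bounds unnecessary.

Choosing the smallest function that satisfies Bellman inequalities is the principle of approximate linear programming (de Farias and Van Roy, 2003). Lakshminarayanan et al. (2018) and Zanette and Wainwright (2022) impose Bellman constraints through weighted averages. Testing on the set where one candidate exceeds another is familiar from density estimation (Yatracos, 1985), and Xie and Jiang (2021) use tests built from pairs of candidates in offline RL.

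## 3 Setting

Write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Let $\mathcal B(L)$ be the Euclidean ball of radius $L$ about the origin of $\mathbb R^d$, and let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[0,H]$.

The model is that of Tkachuk et al. (2024). The finite state space $\mathcal S$ is a disjoint union of stages $\mathcal S_1,\dots,\mathcal S_{H+1}$, with $\mathcal S_1=\{s_1\}$ and $\mathcal S_{H+1}=\{s_\top\}$. The action set $\mathcal A$ is finite. An action at stage $h\le H$ produces a random reward in $[0,1]$ and a random state in $\mathcal S_{h+1}$. There is no reward at $s_\top$.

Let $\Pi$ be the set of memoryless, possibly randomized, policies. We write $\mathbb E_\pi$ for expectation over a trajectory $(S_t,A_t,R_t)_{t\in[H+1]}$ of $\pi$ started at $s_1$, and put $R_{h:t}=R_h+\dots+R_t$. The value functions $q^\pi$ and $v^\pi$ take values in $[0,H]$, vanish at $s_\top$, and satisfy

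$$
q^\pi(s,a)=\mathbb E[R+v^\pi(S')\mid s,a],\qquad v^\pi(s)=\sum_a\pi(a|s)\,q^\pi(s,a),
$$

where $R$ and $S'$ are the reward and state that follow $(s,a)$. The *advantage* of $\pi$ is $\Delta^\pi(s,a)=q^\pi(s,a)-v^\pi(s)$.

Fix a deterministic optimal policy $\pi^\star$, with value functions $q^\star,v^\star$. Then $q^\star\ge q^\pi$ for all $\pi\in\Pi$, and $\Delta^{\pi^\star}\le0$. For any $f:\mathcal S\times\mathcal A\to\mathbb R$, let $v_f(s)=\max_a f(s,a)$.

### 3.1 Assumptions and Problem Statement

**Assumption 1 (Approximate linear $q^\pi$-realizability).** There is a feature map $\phi:\mathcal S\times\mathcal A\to\mathcal B(L_1)$ such that, for each $\pi\in\Pi$ and $h\in[H]$, some $\theta\in\mathcal B(L_2)$ satisfies $|q^\pi(s,a)-\langle\phi(s,a),\theta\rangle|\le\eta$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Trajectory data).** The learner receives $n$ independent trajectories of an unknown policy $\pi^0\in\Pi$, with the features $\phi(s,\cdot)$ of each visited state $s$.

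From now on, $\mathbb E$ without a subscript refers to a fresh trajectory of $\pi^0$, and $\widehat{\mathbb E}$ is the average over the $n$ logged trajectories. Let $\mu_h$ be the law of $(S_h,A_h)$ under $\pi^0$, and write $\mu_h[w]=\mathbb E\,w(S_h,A_h)$.

**Assumption 3 (Concentrability).** There is $C\ge1$ such that, for all $\pi\in\Pi$ and $h\in[H]$, the law of $(S_h,A_h)$ under $\pi$ is at most $C\mu_h$. Equivalently,

$$
\mathbb E_\pi\, w(S_h,A_h)\le C\mu_h[w]\qquad\text{for all } w\ge0. \tag{1}
$$

**Problem 1.** Under these assumptions, find a policy $\hat\pi$ that satisfies $v^\star(s_1)-v^{\hat\pi}(s_1)\le\epsilon$ with probability at least $1-\delta$. Up to logarithmic factors, $n$ should be polynomial in $C,H,d$ and $1/\epsilon$, with no dependence on $|\mathcal S|$.

## 4 Result

The learner of Section 4.4 solves Problem 1 with the following guarantee (proof in Section 5).

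**Theorem 1.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Suppose that Assumptions 1–3 hold with $\eta\le\epsilon/(30C^2H^3)$ and*

$$
n\ \ge\ \frac{1125\,C^4H^6}{\epsilon^2}\left(2dH\log\Big(1+\frac{60C^2H^3L_1L_2}{\epsilon}\Big)+\log\frac{4H}{\delta}\right).
$$

*Then the learner's output $\hat\pi$ satisfies $v^\star(s_1)-v^{\hat\pi}(s_1)\le\epsilon$ with probability at least $1-\delta$.*

This implies Theorem 1 of Tkachuk et al. (2024). That theorem takes $n=\tilde\Theta(C^4H^7d^4/\epsilon^2)$, where the tilde hides logarithmic factors, while $\tilde O(C^4H^7d/\epsilon^2)$ suffices here. It also requires $\eta$ to be below a suitably small multiple of $\epsilon^2/(C^2H^5d^2)$. Since $\epsilon\le H$, this quantity is at most $\epsilon/(C^2H^4d^2)$, so our condition on $\eta$ is weaker as well.

### 4.1 Background Theory

We first pass to a finite set of candidates. Put

$$
\beta=\frac{\epsilon}{15C^2H^2}.
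$$

For every $r>0$, the ball $\mathcal B(L_2)$ has an $r$-net $\mathcal N$ of at most $(1+2L_2/r)^d$ points (Vershynin, 2018, Corollary 4.2.13). Take $r=\beta/(2HL_1)$. Let $\mathcal F$ consist of the functions that vanish at $s_\top$ and equal $\operatorname{clip}\langle\phi(s,a),\theta_h\rangle$ on each $\mathcal S_h\times\mathcal A$, for some $\theta_1,\dots,\theta_H\in\mathcal N$. Then $|\mathcal F|\le|\mathcal N|^H$. Since $\eta\le\beta/(2H)$ and clipping does not increase the distance to $q^\pi$, the hypotheses of Theorem 1 give

$$
\min_{g\in\mathcal F}\|g-q^\pi\|_\infty\le\frac\beta H\quad\text{for all }\pi\in\Pi,
\qquad\qquad
n\ge\frac{5H^2}{\beta^2}\log\frac{4H|\mathcal F|^2}{\delta}. \tag{2}
$$

Linearity plays no further part in the proof.

Our first lemma is the performance difference lemma (Kakade and Langford, 2002) with optional stopping. All three lemmas of this section are proved in Appendix A.

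**Lemma 1 (Telescoping).** *Let $\pi,\pi'\in\Pi$ and $h\in[H]$. Let $\tau\in\{h+1,\dots,H+1\}$ be a random stage such that each event $\{\tau>t\}$ is determined by $(S_i,A_i)_{i\le t}$. Then*

$$
\mathbb E_{\pi'}\big[R_{h:\tau-1}+v^\pi(S_\tau)\,\big|\,S_h,A_h\big]-q^\pi(S_h,A_h)
=\mathbb E_{\pi'}\Big[\sum_{h<t<\tau}\Delta^\pi(S_t,A_t)\,\Big|\,S_h,A_h\Big].
$$

The second lemma attaches a policy to every candidate $f$. At each state, this policy mixes its best and worst actions to bring its value as close to $v_f$ as possible. It is used only in the analysis.

**Lemma 2 (Witness).** *For every $f\in\mathcal F$ there is a policy $\pi\in\Pi$, called the witness of $f$, such that for all $(s,a)\in\mathcal S\times\mathcal A$,*

$$
\min\{v_f(s),\,q^\pi(s,a)\}\ \le\ v^\pi(s)\ \le\ \max\{v_f(s),\,q^\pi(s,a)\}. \tag{3}
$$

### 4.2 The Benefit of Trajectory Data

Trajectories allow a candidate $g$ to challenge a candidate $f$. Wherever $g$ predicts more than $f$, we collect the logged rewards for as long as $g$ says that continuing is worth more than $v_f$. We then stop, add $v_f$, and compare the total with the prediction of $f$. Formally, for $f,g\in\mathcal F$ and $h\in[H]$, define

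$$
\begin{aligned}
\tau&=\min\{t>h:\ g(S_t,A_t)\le v_f(S_t)\},\\
Z_h(f,g)&=\mathbf 1\{g(S_h,A_h)>f(S_h,A_h)\}\,\big(R_{h:\tau-1}+v_f(S_\tau)-f(S_h,A_h)\big).
\end{aligned} \tag{4}
$$

Both candidates vanish at $s_\top$, so $\tau\le H+1$. The score $Z_h(f,g)$ lies in $[-H,2H]$ and can be computed without knowing $\pi^0$.

**Lemma 3 (Test).** *Let $f\in\mathcal F$ and $h\in[H]$.*

*(a) If $\|f-q^\star\|_\infty\le\beta/H$, then $\mathbb E Z_h(f,g)\le2\beta$ for every $g\in\mathcal F$.*

*(b) If $\pi$ is the witness of $f$, then $\mu_h[(q^\pi-f)_+]\le\mathbb E Z_h(f,g)+2\beta$ for some $g\in\mathcal F$.*

### 4.3 Intuition Behind the Learner

No stopping rule earns more than the optimal value, so a good approximation of $q^\star$ survives every challenge. This is Lemma 3(a).

By Lemma 3(b), any survivor $f$ is approximately an upper bound on the action values of its witness. The left inequality in (3) then says that the witness is approximately greedy for its own action values, so it is nearly optimal. Every survivor is therefore approximately an upper bound on $q^\star$. The smallest survivor is, on average, hardly larger than $q^\star$, so it must be close to $q^\star$.

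### 4.4 Learner

**Optimization Problem 1.**

$$
\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \sum_{h=1}^H\widehat{\mathbb E}\,f(S_h,A_h)
\quad\text{subject to}\quad
\widehat{\mathbb E}\,Z_h(f,g)\le3\beta\ \text{ for all } g\in\mathcal F,\ h\in[H].
$$

The learner solves this problem and returns a deterministic policy with $\hat\pi(s)\in\arg\max_a\hat f(s,a)$. If no candidate is feasible, it returns an arbitrary policy.

## 5 Proof of Theorem 1

Hoeffding's inequality (Hoeffding, 1963) states that an average of $n$ i.i.d. variables with values in an interval of length $b$ differs from its mean by more than $\beta$ with probability at most $2e^{-2n\beta^2/b^2}$. Apply it with $b=3H$ to the variables $Z_h(f,g)$ and $f(S_h,A_h)$, of which there are at most $2H|\mathcal F|^2$. By (2) and a union bound, with probability at least $1-\delta$, all their empirical averages are within $\beta$ of their means. Fix a dataset for which this holds.

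By (2), there is $f^\circ\in\mathcal F$ with $\|f^\circ-q^\star\|_\infty\le\beta/H$. Lemma 3(a) shows that $f^\circ$ is feasible, so $\hat f$ exists.

Lemma 1 with $\pi=\pi^\star$, $\pi'=\hat\pi$, $h=1$ and $\tau=H+1$ gives the equality below. The first inequality uses $\hat f(s,\pi^\star(s))\le\hat f(s,\hat\pi(s))$.

$$
\begin{aligned}
v^\star(s_1)-v^{\hat\pi}(s_1)
&=\sum_{h=1}^H\mathbb E_{\hat\pi}\big[q^\star(S_h,\pi^\star(S_h))-q^\star(S_h,A_h)\big]\\
&\le\sum_{h=1}^H\mathbb E_{\hat\pi}\big[(q^\star-\hat f)_+(S_h,\pi^\star(S_h))+(\hat f-q^\star)_+(S_h,A_h)\big]\\
&\le C\underbrace{\sum_{h=1}^H\mu_h[(q^\star-\hat f)_+]}_{(\mathrm I)}
+C\underbrace{\sum_{h=1}^H\mu_h[(\hat f-q^\star)_+]}_{(\mathrm{II})}.
\end{aligned}
$$

The last step applies (1) to the policy that switches from $\hat\pi$ to $\pi^\star$ at stage $h$, and to $\hat\pi$ itself.

**Bounding (I):** Let $\pi$ be the witness of $\hat f$, and put $u=(q^\pi-\hat f)_+$. Feasibility gives $\mathbb EZ_h(\hat f,g)\le4\beta$ for all $g$ and $h$. Hence, by Lemma 3(b),

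$$
\mu_h[u]\le6\beta\qquad\text{for all }h\in[H]. \tag{5}
$$

The left inequality in (3) gives

$$
\Delta^\pi(s,a)\le\big(q^\pi(s,a)-v_{\hat f}(s)\big)_+\le u(s,a).
$$

Fix $h$, and let $\pi'$ follow $\pi^0$ through stage $h$ and $\pi^\star$ afterwards. Lemma 1 with $\tau=H+1$, followed by (1) and (5), yields

$$
\mu_h[q^\star-q^\pi]=\sum_{t=h+1}^H\mathbb E_{\pi'}\Delta^\pi(S_t,A_t)\le C\sum_{t=h+1}^H\mu_t[u]\le6C(H-1)\beta .
$$

Since $q^\star\ge q^\pi$, we have $(q^\star-\hat f)_+\le(q^\star-q^\pi)+u$. Each summand of (I) is therefore at most $6CH\beta$, and $(\mathrm I)\le6CH^2\beta$.

**Bounding (II):** The empirical objective of $\hat f$ is at most that of $f^\circ$, and each objective is within $H\beta$ of its mean. Therefore

$$
(\mathrm{II})-(\mathrm I)=\sum_{h=1}^H\mu_h[\hat f-f^\circ]+\sum_{h=1}^H\mu_h[f^\circ-q^\star]\le2H\beta+\beta\le3H\beta .
$$

**Combining the Bounds:**

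$$
v^\star(s_1)-v^{\hat\pi}(s_1)\le C\,(12CH^2\beta+3H\beta)\le15C^2H^2\beta=\epsilon.\qquad\blacksquare
$$

Assumption 1 entered only through (2), so we have also proved the following.

**Corollary 1 (General function classes).** *Let $\mathcal F$ be any known finite class of functions $\mathcal S\times\mathcal A\to[0,H]$ that vanish at $s_\top$. Suppose that each $q^\pi$, $\pi\in\Pi$, is uniformly within $\epsilon/(15C^2H^3)$ of a member of $\mathcal F$. Under Assumptions 2 and 3, the conclusion of Theorem 1 holds whenever $n\ge1125\,C^4H^6\epsilon^{-2}\log(4H|\mathcal F|^2/\delta)$.*

## 6 Limitations and Conclusions

We have given an elementary proof of the theorem of Tkachuk et al. (2024), and shown that linearity matters only through a covering number. Appendix B records one more consequence of the argument. With an extra factor of $H$ in $n$ and a tolerance $\eta$ smaller by a factor of $H$, trajectories can be replaced by unlinked transitions drawn from the stagewise distributions of $\pi^0$.

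Our learner searches an exponentially large class, so it does not replace the polynomial-time algorithm of Zheng (2026). Its dependence on $C$ matches the original theorem but is worse than that of the later bounds in Table 1. We do not claim that the rate is optimal. Like the original, the result assumes coverage and realizability for all memoryless policies, and data from a single memoryless policy.

# Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let $D_t=R_t+v^\pi(S_{t+1})-q^\pi(S_t,A_t)$. By the Bellman equation, $D_t$ has mean zero given $(S_i,A_i)_{i\le t}$, whichever policy generates the trajectory. These pairs determine $\{\tau>t\}$. Hence

$$
\sum_{t=h}^H\mathbf 1\{\tau>t\}D_t=R_{h:\tau-1}+v^\pi(S_\tau)-q^\pi(S_h,A_h)-\sum_{h<t<\tau}\Delta^\pi(S_t,A_t)
$$

has mean zero given $(S_h,A_h)$. $\blacksquare$

### A.2 Proof of Lemma 2

Define $\pi$ backward from the last stage. At a state $s$, the values $q^\pi(s,\cdot)$ depend only on the later stages, so they are already fixed. Mix a minimizing and a maximizing action so that $v^\pi(s)$ is the point of the interval $[\min_aq^\pi(s,a),\ \max_aq^\pi(s,a)]$ nearest to $v_f(s)$. This nearest point lies between $v_f(s)$ and any point of the interval. In particular, it lies between $v_f(s)$ and each $q^\pi(s,a)$. $\blacksquare$

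### A.3 Proof of Lemma 3

In both parts we apply Lemma 1 with $\pi'=\pi^0$ and with $\tau$ from (4).

**Part (a).** Since $\Delta^{\pi^\star}\le0$, Lemma 1 gives

$$
\mathbb E\big[R_{h:\tau-1}+v^\star(S_\tau)-q^\star(S_h,A_h)\,\big|\,S_h,A_h\big]\le0 .
$$

Replacing $v^\star$ by $v_f$ and $q^\star$ by $f$ increases the left side by at most $2\beta/H\le2\beta$. Multiply by the indicator in (4) and take expectations.

**Part (b).** By (2), we can choose $g\in\mathcal F$ with $\|g-q^\pi\|_\infty\le\beta/H$. We use the right inequality in (3) in two cases.

- For $h<t<\tau$, we have $v_f(S_t)<g(S_t,A_t)\le q^\pi(S_t,A_t)+\beta/H$. Hence $\Delta^\pi(S_t,A_t)\ge-\beta/H$.
- At $\tau$, we have $q^\pi(S_\tau,A_\tau)\le g(S_\tau,A_\tau)+\beta/H\le v_f(S_\tau)+\beta/H$. Hence $v^\pi(S_\tau)\le v_f(S_\tau)+\beta/H$.

These cases cover $\tau-h\le H$ stages, so Lemma 1 gives

$$
q^\pi(S_h,A_h)\le\mathbb E\big[R_{h:\tau-1}+v_f(S_\tau)\,\big|\,S_h,A_h\big]+\beta .
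$$

Subtract $f(S_h,A_h)$, multiply by the indicator in (4), and take expectations to get

$$
\mu_h\big[\mathbf 1\{g>f\}(q^\pi-f)\big]\le\mathbb EZ_h(f,g)+\beta .
$$

Finally, $q^\pi-f\ge-\beta/H$ where $g>f$, and $q^\pi-f\le\beta/H$ elsewhere. Thus, pointwise,

$$
(q^\pi-f)_+\le\mathbf 1\{g>f\}(q^\pi-f)+\beta/H. \tag{6}
$$

The last two displays prove the claim. $\blacksquare$

## B Individual Transitions from One Policy

This appendix is not needed for Theorem 1.

**Proposition 1.** *Suppose that, in place of trajectories, the learner receives for each $h\in[H]$ a sample of $n$ independent copies of $(S_h,A_h,R_h,S_{h+1})$ under $\pi^0$, with their features. Let Assumptions 1 and 3 hold with $\eta\le\epsilon/(26C^2H^4)$. Then $n=\tilde O(C^4H^8d/\epsilon^2)$ suffices to find an $\epsilon$-optimal policy with probability at least $1-\delta$.*

*Proof.* Construct $\mathcal F$ and run the learner with $\beta=\epsilon/(13C^2H^3)$, using $\tau=h+1$ in (4). The approximation property in (2) still holds. Each score now depends on one transition and at most three points of $\mathcal N$. The concentration event of Section 5 therefore has probability at least $1-\delta$ once $n\ge5H^2\beta^{-2}\log(4H|\mathcal N|^3/\delta)$. The proof of Lemma 3(a) is unchanged, so only (5) must be replaced.

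Let $\pi$ be the witness of $\hat f$, put $u=(q^\pi-\hat f)_+$, and choose $g\in\mathcal F$ within $\beta/H$ of $q^\pi$. The right inequality in (3) gives $v^\pi(s)\le v_{\hat f}(s)+u(s,a)$ for every action $a$. Hence

$$
q^\pi(S_h,A_h)\le\mathbb E\big[R_h+v_{\hat f}(S_{h+1})+u(S_{h+1},A_{h+1})\,\big|\,S_h,A_h\big].
$$

Together with (6) and $u\ge0$, this yields

$$
\mu_h[u]\le\mathbb EZ_h(\hat f,g)+\mu_{h+1}[u]+\beta/H\le\mu_{h+1}[u]+5\beta,
$$

where $\mu_{H+1}[u]=0$. Thus $\mu_h[u]\le5H\beta$ for all $h$. With this in place of (5), Section 5 gives $(\mathrm I)\le5CH^3\beta$, and the loss of $\hat\pi$ is at most $C(10CH^3\beta+3H\beta)\le\epsilon$. $\blacksquare$

The recursion uses the fact that the successor of a pair drawn from $\mu_h$ has the state marginal of $\mu_{h+1}$. The data model of Foster et al. (2022) imposes no such relation, so Proposition 1 is consistent with their lower bounds.
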